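\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mub}{\mu^{\ge\beta}}

\title{A Sharp Complexity Threshold for Sampling Balanced Redistricting Plans on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble analysis of redistricting plans relies on samples from the spanning tree distribution restricted to balanced plans. We show that this sampling problem is NP-hard on induced subgraphs of $\Z^2$ for every fixed number $k\ge2$ of districts, even when a balanced plan is supplied. We also find exactly how far balance must be relaxed. Fix $\Delta\ge3$, require every district to contain at least a $\beta$ fraction of the vertices of a connected graph of maximum degree $\Delta$, and assume that such a plan exists. If $\beta\le 1/((k-2)(\Delta-1)+3)$, rejection sampling takes polynomial time. For every larger $\beta\le1/k$, it is NP-hard on planar graphs even to find the number of seats that a party wins with overwhelming probability. For $\beta>1/(2k-1)$, sampling remains hard on bounded-degree triangulated discs whose vertices have population $0$ or $1$.
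\end{abstract}

\section{Introduction}

A redistricting plan divides a map of census blocks into connected districts of about equal population. A common test for gerrymandering draws many random plans, records a statistic such as the number of seats won by a party, and asks whether the enacted plan is an outlier. The random plans are usually weighted by their numbers of spanning trees \cite{DDS21}, because this weighting favors compact districts \cite{PT22}.

\begin{definition}[Spanning tree distribution with a balance constraint]
Let $G$ be a connected graph on $n$ vertices. A \emph{plan} is a partition of its vertices into $k$ \emph{districts} $P_1,\dots,P_k$, each inducing a connected subgraph. The {\bf spanning tree distribution} is
\[
\mu^*(P_1,\dots,P_k)\ \propto\ \prod_{i=1}^k T(P_i),
\]
where $T(P_i)$ counts the spanning trees of $G[P_i]$. A plan is {\bf $\beta$-balanced} if $|P_i|\ge\lfloor\beta n\rfloor$ for all $i$. We write $\mub$ for $\mu^*$ conditioned on this event. When $\beta=1/k$ and $k$ divides $n$, this is the {\bf balanced spanning tree distribution} $\mu^{\mathrm{balanced}}$.
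\end{definition}

Charikar, Liu, Liu and Vuong \cite{CLLV22} showed that ReCom, the Markov chain most often used for this task, can mix exponentially slowly on subgraphs of $\Z^2$. They proposed instead to sample $\mu^*$ with the up-down walk of \cite{ALOVV21} and to reject unbalanced plans. For fixed $k$ this takes polynomial time on rectangular grids \cite{CPT24} and on dense random graphs \cite{GPR25}, but exponential time on some planar graphs \cite{GPR25,Gol26}.

These lower bounds concern particular algorithms. The authors of \cite{CLLV22} asked whether $\mu^{\mathrm{balanced}}$ can be sampled efficiently, and they noted the lack of any hardness result for planar graphs. We study two forms of their question.

\begin{question}\label{q:any}
For fixed $k$, does any efficient algorithm sample $\mu^{\mathrm{balanced}}$ on planar graphs, given one balanced plan to start from?
\end{question}

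\begin{question}\label{q:slack}
If not, how far must the balance constraint be relaxed?
\end{question}

We answer Question~\ref{q:any} negatively, assuming $\mathrm{NP}\ne\mathrm{RP}$, and we answer Question~\ref{q:slack} exactly for each degree bound. Call a distribution \emph{hard to sample} on a class of graphs if, unless $\mathrm{NP}=\mathrm{RP}$, there is no constant $a$ and randomized polynomial-time algorithm that samples it within total variation distance $1-n^{-a}$. The algorithm is given the graph and one plan in the support of the distribution.

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $\Delta\ge3$ and a rational $\beta\in(0,1/k]$, and let
\[
\beta_c=\frac1{(k-2)(\Delta-1)+3}.
\]
Consider connected graphs of maximum degree at most $\Delta$ that have a $\beta$-balanced plan.
\begin{enumerate}
\item[(a)] If $\beta\le\beta_c$, then on every such graph the $\beta$-balanced plans have $\mu^*$-probability at least $n^{-O(k\Delta)}$. Hence the up-down walk with rejection samples $\mub$ within distance $\epsilon$ in time $\mathrm{poly}(n,\log(1/\epsilon))$.
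\item[(b)] If $\beta>\beta_c$, then $\mub$ is hard to sample on the planar graphs of this class. Moreover, suppose that every vertex votes red or blue. For some $\delta>0$, it is NP-hard on these graphs to decide whether red wins a majority in exactly one or in exactly two districts, given a $\beta$-balanced plan and the promise that one of these outcomes has $\mub$-probability at least $1-2^{-n^\delta}$.
\end{enumerate}
For $\Delta\le4$, part (b) holds for induced subgraphs of $\Z^2$. For $\beta=1/k$ it holds with $k\mid n$, and so for $\mu^{\mathrm{balanced}}$.
\end{theorem}

For two districts the threshold is $1/3$ under every degree bound. For subgraphs of $\Z^2$ it is $1/(3k-3)$. Population tolerances used in practice are a few percent at most, so they lie well inside the hard range. In the worst case, rejection sampling handles every value of $\beta$ that any efficient algorithm can handle.

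The hardness also covers other targets that have been proposed. One is the \emph{$c$-biased} distribution of \cite{CLLV22}, which replaces the balance constraint by the weight $\prod_iT(P_i)|P_i|^c$.

\begin{corollary}\label{cor:soft}
Fix $k\ge2$. The following distributions are hard to sample on induced subgraphs of $\Z^2$ of maximum degree $3$.
\begin{enumerate}
\item[(i)] Any distribution whose probabilities are at most $\mathrm{poly}(n)$ times those of $\mu^{\mathrm{balanced}}$.
\item[(ii)] The $c$-biased distribution with $c\ge n^\delta$, for any fixed $\delta>0$.
\end{enumerate}
\end{corollary}

Part (i) includes the plan of a uniformly random spanning tree that can be cut into $k$ equal parts, which is the target of the Balanced Up-Down walk under exact balance \cite{ACH26}. For $k=2$ this is also the outcome of a single exactly balanced step of the ReCom chain of \cite{DDS21}. So even one such step has no efficient implementation in general.

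The graphs behind Theorem~\ref{thm:main} have cut vertices and large faces, whereas the graph of a real map is close to a triangulation. Our second theorem removes these features. A \emph{triangulated disc} is a $2$-connected plane graph whose bounded faces are all triangles. When vertices have populations with total $W$, a plan is $\beta$-balanced if every district has population at least $\lfloor\beta W\rfloor$.

\begin{theorem}\label{thm:disc}
Fix $k\ge2$ and a rational $\beta$ with $1/(2k-1)<\beta\le1/k$. Then $\mub$ is hard to sample on each of the following classes:
\begin{enumerate}
\item[(i)] $2$-connected induced subgraphs of $\Z^2$ of maximum degree $3$, with unit populations;
\item[(ii)] triangulated discs with degrees bounded by an absolute constant and populations in $\{0,1\}$.
\end{enumerate}
\end{theorem}

Our reductions use a gadget that we call an \emph{arm}. It consists of a small \emph{core}, which encodes an independent set problem, followed by a long ladder. Balance forces two districts to share the arm. One of them owns the far end. The other collects population by running beside it along the ladder, and each extra rung that it passes costs a constant factor in spanning tree weight. It therefore takes as much as it can from the core, and leaves its rival only a shortest corridor that does not disconnect the rest. Finding this corridor is NP-hard. In a triangulation an induced path never disconnects the rest, so this obstruction disappears. We replace it by a repulsion between nearby parts of the corridor, which comes from the matrix-tree theorem.

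These are worst-case results. We do not settle the complexity on triangulations with unit populations, or on simply connected regions of $\Z^2$.

\paragraph{Related work}
The closest earlier results are of three kinds.
\begin{itemize}
\item Deciding whether a balanced plan exists is NP-complete on general graphs \cite{DF85} and on subgraphs of the grid \cite{BNP18}. See \cite{CKM20} for lower bounds on weighted planar graphs when $k$ is part of the input. Such results make sampling hard because a first plan is hard to find. In our instances a plan is supplied, and a wide tolerance is allowed.
\item Najt, DeFord and Solomon \cite{NDS19} proved hardness for the \emph{uniform} distribution on connected partitions of planar graphs, including balanced $2$-partitions. They follow Jerrum, Valiant and Vazirani \cite{JVV86} in concentrating a distribution on the solutions of a hard problem, and so do we. Their gadgets reward long boundaries and already work without balance. Since $\mu^*$ is easy to sample, our concentration has to come from the balance constraint.
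\item Districts that run side by side along a ladder have few spanning trees. This fact drives the slow mixing in \cite{CLLV22}. Gillman, Platnick and Randall \cite{GPR25} and Gold \cite{Gol26} use balance to force such a configuration, Gold by means of three heavy regions and with a constant tolerance. We use the same mechanism, and our estimate for rungs follows the effective resistance arguments of \cite{PT22,Gol26}. What is new is that this cost can be made to select the optimum of an NP-hard problem.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:hard} proves Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:soft}. Section~\ref{sec:disc} proves Theorem~\ref{thm:disc}, and Section~\ref{sec:easy} proves Theorem~\ref{thm:main}(a).

\section{Preliminaries}\label{sec:prelim}

We identify a vertex set with the subgraph it induces. The \emph{$\sigma$-subdivision} of a graph replaces every edge by a path of $\sigma$ edges.

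\subsection{Spanning trees and forests}

A \emph{$k$-forest} is a spanning forest with $k$ trees. The trees of a uniform $k$-forest form a plan with law $\mu^*$. Given the plan, they are independent uniform spanning trees of the districts. The up-down walk samples a uniform $k$-forest within distance $\epsilon$ in time $\mathrm{poly}(n,\log(1/\epsilon))$ \cite{ALOVV21,CLLV22}.

An edge lies in a uniform spanning tree with probability equal to the effective resistance between its ends. This is at least $1/d$ if one end has degree $d$. Conditioning on the presence or absence of an edge amounts to contracting or deleting it. See \cite[Chapter 4]{LP16} for these facts.

We often use the following count. A map between edge sets of an $n$-vertex graph that changes at most $j$ edges is at most $n^{2j}$-to-one.

\begin{lemma}\label{lem:glue}
Let $H$ be a connected graph on at most $n$ vertices, obtained from disjoint connected graphs $H_1,\dots,H_r$ by adding $j$ edges. Then
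\[
\prod_iT(H_i)\le T(H)\le n^j\prod_iT(H_i).
\]
In particular, $T(H')\le T(H)$ for every connected subgraph $H'$ of $H$.
\end{lemma}

\begin{proof}
First add $r-1$ edges that make the union connected. The result has $\prod_iT(H_i)$ spanning trees. Each further edge multiplies the count by one plus an effective resistance, a factor in $[1,n]$.
\end{proof}

\subsection{Orderings and planar graphs}

Suppose that $H$ becomes $2$-connected when the edge $s_1s_2$ is included. Then one can order $V(H)$ in polynomial time, with $s_1$ first and $s_2$ last, so that all prefixes and suffixes are connected \cite{ET76}. We call this a \emph{sweep order}.

We use planar duality in the following form. If a set of edges of a connected plane graph contains no cycle, then one can travel between any two faces by crossing only edges outside that set.

\begin{lemma}\label{lem:embed}
Let $G_0$ be a planar graph with $h$ vertices and maximum degree at most $4$. For every even $\sigma$ larger than a fixed polynomial in $h$, the $\sigma$-subdivision of $G_0$ is isomorphic to an induced subgraph of $\Z^2$. The embedding can be found in time $\mathrm{poly}(h,\sigma)$.
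\end{lemma}

\begin{proof}
In polynomial time one can draw $G_0$ with its vertices at lattice points and its edges as internally disjoint lattice paths of length at most $\lambda=\mathrm{poly}(h)$ \cite{Val81,TT89}. Suppose $\sigma\ge1024\lambda^2$, and scale the drawing by $\rho=16\lceil\sqrt\sigma\rceil$. It is now induced, and every edge has even length at most $\rho\lambda\le\sigma$.

On each edge choose one scaled unit segment, and reserve a $\rho/2\times\rho/8$ box along its middle half. Each box is at distance at least $2$ from the other boxes and segments. Inside it, reroute the edge along up to $\rho/8$ teeth of width $2$, spaced $2$ apart, with heights at most $\rho/8$. The drawing stays induced, and the edge can gain any even length up to $\rho^2/32\ge\sigma$.
\end{proof}

\section{Sampling is hard above the threshold}\label{sec:hard}

Given a connected planar graph $Q$ of maximum degree $3$ and an integer $\alpha_0\ge1$, it is NP-hard to decide whether the independence number $\alpha$ of $Q$ is at least $\alpha_0$ \cite{GJ77}.\footnote{Connectivity is no restriction. Subdividing an edge twice creates vertices of degree $2$. Two components can be joined through a new vertex that also carries a new leaf. Each operation raises $\alpha$ by exactly one.} Let $q=|V(Q)|$, and assume $\alpha_0\le q$. Throughout, $k,\Delta,\beta$ are fixed and $q$ is sufficiently large.

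We first express independent sets as paths in a plane graph. We then build the arm, and show that two districts which share it almost always trace an optimal path. Finally we place the arm in a graph where every $\beta$-balanced plan must share it.

\subsection{Independent sets as routes}

Draw $Q$ without crossings and with its vertices on the horizontal axis, so that each edge leaves both of its ends upward and crosses the axis either twice or not at all. To obtain this drawing, take a closed curve that closely surrounds a spanning tree of $Q$, pull it in to touch each vertex once, and send one of its other points to infinity. Call the vertices and the crossing points \emph{sites}. There are $O(q)$ sites, and they cut the edges into upper and lower \emph{arcs}.

\begin{definition}[Road map]\label{def:map}
Let $K\ge1$. Replace each site by a \emph{fork}: two internally disjoint paths, the upper and lower \emph{branch}, joining a left vertex to a right vertex. The internal vertices of the branches are \emph{stations}. Every branch has $3K$ stations, except that the lower branch at a vertex of $Q$ has $3K+1$.

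Join consecutive forks by an edge. Join the first fork to a new vertex $s$ with two pendant neighbors $s_1,s_2$, and the last fork to a new vertex $t$ with two pendant neighbors $t_1,t_2$. All edges so far are \emph{roads}.

Replace each upper arc by $K$ edges between stations on the upper branches of its two sites, and treat lower arcs likewise. Use distinct stations, in an order that avoids crossings. Add the edges $s_1s_2$ and $t_1t_2$ so that $ss_1s_2$ and $tt_1t_2$ are faces. These new edges are \emph{rivers}, and they form a matching. The resulting plane graph is the \emph{road map} $D$.
\end{definition}

A \emph{route} $\pi$ is a path of roads from some $s_i$ to some $t_j$. It is \emph{legal} if no river has both ends on it. Let $I(\pi)$ be the set of vertices of $Q$ at which $\pi$ takes the upper branch. Then $\pi$ has $r-|I(\pi)|$ edges, where $r=O(Kq)$ does not depend on $\pi$.

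\begin{lemma}\label{lem:route}
If $\pi$ is legal, then $I(\pi)$ is independent. For all $i$ and $j$, every independent set is $I(\pi)$ for some legal route from $s_i$ to $t_j$.
\end{lemma}

\begin{proof}
An edge $uv$ that does not cross the axis forbids exactly the choice of the upper branch at both $u$ and $v$. Now let $uv$ pass through the sites $u,z,z',v$ in order. Going up at $u$ forces a legal route down at $z$, up at $z'$ and down at $v$. This proves the first claim.

Given an independent set $I$, go up at a vertex of $Q$ exactly when it lies in $I$. If $u\in I$, go down at $z$ and up at $z'$. Otherwise go up at $z$ and down at $z'$. This route is legal.
\end{proof}

Call a route \emph{optimal} if it is legal and $|I(\pi)|=\alpha$.

\subsection{Two districts that share an arm reveal an optimal route}

In the rest of this section $K=1$, $M=q^2$ and $L=q^6$. The even integer $\sigma$ satisfies $q^7\le\sigma\le q^{O(1)}$ and is large enough for Lemma~\ref{lem:embed} to apply to graphs with $O(q^6)$ vertices.

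\begin{definition}[Core and arm]
Subdivide each road of $D$ twice. Call the two new vertices \emph{ports}, and assign one to each side of the road. Every face of $D$ gets at least two ports, since $D$ is simple and the rivers form a matching. Inside each face draw a \emph{frame}: a tree of maximum degree at most $3$, with at least one inner vertex, whose leaves are the ports of that face. Choose the frames to have $O(q)$ edges in total.

Delete the rivers. Replace each of the three parts of a road by a path of $M\sigma$ edges, and each frame edge by a path of $4rM\sigma$ edges. The result is the \emph{core} $C$.

Set $u_0=t_1$ and $v_0=t_2$. For $1\le i\le L$, add vertices $u_i,v_i$ and three paths of $\sigma$ edges, joining $u_{i-1}$ to $u_i$, $v_{i-1}$ to $v_i$, and $u_i$ to $v_i$. The first two extend the two \emph{rails} of a ladder, and the third is \emph{rung} $i$. The core together with this ladder is the \emph{arm} $\Gamma$.
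\end{definition}

The core has $O(q^4\sigma)$ vertices and cycle rank $O(q)$. The arm has $N=\Theta(q^6\sigma)$ vertices, and it is the $\sigma$-subdivision of a graph with $O(q^6)$ vertices. Its maximum degree is $3$, and $s_1,s_2$ have degree $1$. The graph $\Gamma+s_1s_2$ is planar, because the ladder can be drawn in place of the river $t_1t_2$.

We regard routes as paths in $C$. An optimal route has $n^*=3M\sigma(r-\alpha)+1$ vertices.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(i)] If $\pi$ is a legal route, then $C-\pi$ is connected.
\item[(ii)] Let $V(C)$ be partitioned into connected sets $X$ and $Y$, where $X$ contains some $s_i$ and some $t_j$. If $|X|<n^*+M\sigma$, then $X$ contains an optimal route and no other route.
\item[(iii)] The graph $\Gamma+s_1s_2$ is $2$-connected, so $\Gamma$ has a sweep order.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The route and the rivers together form a forest in $D$. By duality, any two faces are linked by crossing roads that $\pi$ does not use. The middle part of such a road avoids $\pi$ and joins the frames on its two sides. So all inner vertices of frames lie in one component of $C-\pi$. Every other vertex of $C-\pi$ reaches one of them, either along a frame edge or along an unused road and through a port.

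(ii) The set $X$ is too small to contain a whole frame edge. So it contains a route $\pi$, and all inner vertices of frames lie in $Y$. Suppose that a river has both ends on $\pi$. Together with a subpath of $\pi$ it forms a cycle of $D$, which meets the drawing of $C$ only in $\pi$. This cycle separates the frames on the two sides of the river, contradicting the connectivity of $Y$. Hence $\pi$ is legal. A legal route that is not optimal has at least $n^*+3M\sigma$ vertices, so $\pi$ is optimal. A second route would add more than $M\sigma$ vertices to $X$.

(iii) The maximum degree is $3$, so it suffices to put every edge on a cycle. This is clear for forks and for the ladder. It holds for frames because their leaves lie on the connected graph of roads. Finally, a legal route $\pi$ from $s_i$ to $t_i$ extends to a cycle through rung $1$, a path in $C-\pi$, and the edge $s_1s_2$. Taking $i=1,2$ covers the remaining edges.
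\end{proof}

Let $\Omega_\nu$ be the set of $2$-forests of $\Gamma$ in which $s_1$ and $s_2$ lie in different trees and the tree of $s_1$ has $\nu$ vertices.

\begin{proposition}\label{prop:arm}
Let $N/q\le\nu\le N-N/q$, and let $F$ be uniform in $\Omega_\nu$. With probability at least $1-2^{-q}$, one tree of $F$ meets $C$ in the vertices of an optimal route and fewer than $M\sigma$ further vertices.
\end{proposition}

The idea is to repair a forest that fails. We make its core optimal, and restore the sizes by pulling one tree back along the ladder. This changes only $O(q)$ edges. But it leaves $\Omega(q^2)$ consecutive broken rungs inside a single tree, which is very unlikely.

\begin{proof}[Proof of Proposition~\ref{prop:arm}]
\emph{The shape of $F$.} Both trees have more than $|C|$ vertices, so each contains exactly one of $t_1,t_2$. It follows that $F$ restricts to a $2$-forest of $C$. Let $X$ be the tree containing $u_L$, and let $Y$ be the other tree.

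If $u_i$ and $v_i$ lie in the same tree, then that tree contains the vertices of rung $i$ and everything beyond it. So the indices at which they lie in different trees form an interval $0,\dots,d$. Call a rung \emph{broken} if one of its edges is missing from the forest. Rungs $1,\dots,d$ are broken, and therefore both rails lie in $F$ up to index $d$. The part of $Y$ in the ladder thus consists of one rail up to index $d$, an initial segment of each of the rungs $1,\dots,d$, and possibly an initial segment of the next stretch of that rail.

Call $F$ \emph{bad} if $e:=|X\cap C|-n^*$ is at least $M\sigma$. By Lemma~\ref{lem:core}(ii), it suffices to bound the probability that $F$ is bad.

\medskip\noindent
\emph{Repairing a bad forest.} Take an optimal route $\pi$ between the vertices $s_i$ and $t_j$ that lie in $X$. Inside $C$, replace $F$ by $\pi$ and a spanning tree of $C-\pi$. This moves a net total of $e$ vertices from $X$ to $Y$. It changes $O(q)$ edges, because every $2$-forest of $C$ omits only $O(q)$ edges.

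Next list the vertices of $Y\setminus C$ going outward: the first stretch of its rail, its segment of rung $1$, the second stretch of its rail, and so on. There are at least $N/q-|C|\ge e$ of them. Move the last $e$ to $X$. They form at most two subtrees of $F$, namely the end of one rung segment and everything beyond some point of the rail. Each subtree hangs from the rest of $Y$ by one edge, and its last listed vertex has a neighbor in $X$. So the move needs at most two edge deletions and two insertions. The result $F'$ lies in $\Omega_\nu$.

Each index contributes fewer than $2\sigma$ vertices to the list. Hence, for at least $M/2-1$ consecutive rungs ending with rung $d$, all vertices of the rung now lie in $X$. Of these rungs only rung $d$ can have gained an edge. Call a forest \emph{sparse} if it has $\lceil M/3\rceil$ consecutive broken rungs whose vertices all lie in one tree. We have shown that $F'$ is sparse.

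\medskip\noindent
\emph{Sparse forests are rare.} Condition a uniform element of $\Omega_\nu$ on its vertex partition, and fix $\lceil M/3\rceil$ consecutive rungs inside one part. Examine them in order. Given that the earlier ones are broken, delete their interiors. What remains of the tree is a uniform spanning tree of what remains of the part.

The next rung, say rung $i$, acts as one edge of resistance $\sigma$. It is unbroken with probability $R_{\mathrm{eff}}(u_i,v_i)/\sigma$. This is at least $1/3$, since current can leave $u_i$ only along at most three paths of length $\sigma$. A union bound over the position of the rungs gives $\Pr[\text{sparse}]\le L(2/3)^{M/3}$.

The map $F\mapsto F'$ is at most $N^{O(q)}$-to-one, and $N=q^{O(1)}$. Therefore
\[
\Pr[\text{bad}]\le N^{O(q)}L\,(2/3)^{q^2/3}\le2^{-q}.\qedhere
\]
\end{proof}

Now let $\Gamma$ be an induced subgraph of a connected graph $G$ in which only $s_1$ and $s_2$ have neighbors outside $\Gamma$. A plan \emph{splits} $\Gamma$ if $s_1$ and $s_2$ lie in different districts, these two districts cover $\Gamma$, and each contains at least $N/q$ of its vertices.

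\begin{lemma}\label{lem:local}
Reweight $\mu^*$ by any nonnegative function of the district sizes that leaves positive total weight. The probability that the plan splits $\Gamma$, and that neither district is as described in Proposition~\ref{prop:arm}, is at most $2^{-q}$.
\end{lemma}

\begin{proof}
Apply the same reweighting to $k$-forests. If the plan of a forest splits $\Gamma$, then the forest restricts to an element of some $\Omega_\nu$ with $\nu$ in the required range. Replacing this element by any other element of $\Omega_\nu$ gives a $k$-forest with the same district sizes. So the restriction is uniform in $\Omega_\nu$, conditionally on the split, on $\nu$, and on the edges outside $\Gamma$.
\end{proof}

\subsection{Forcing a split}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a rational $\gamma\in(0,1/4)$ with $(1+\gamma)\beta_c<\beta$.

\medskip\noindent
\emph{The graph.} Start from $\Gamma$, and attach a pendant path of $N$ vertices, called a \emph{tail}, to each of $s_1$ and $s_2$. If $k>2$, add a \emph{connector}. This is the $\sigma$-subdivision of a tree with $O(k)$ edges and maximum degree at most $3$, whose leaves are $s_2$ and $k-2$ new vertices called \emph{centers}. All vertices so far, except the centers, form the \emph{base}. Lengthen one tail by a vertex if necessary, so that the size $B=3N+O(\sigma)$ of the base is even.

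To each center attach $\Delta-1$ pendant paths, called \emph{legs}, whose lengths differ by at most one. A center and its legs form a \emph{spider}. Each spider has
\[
S=\max\left\{\frac B2,\ \left\lceil\frac{(1+\gamma)N/\beta-B}{k-2}\right\rceil\right\}
\]
vertices. The resulting graph $G$ is planar, has maximum degree at most $\Delta$, and has $n=q^{O(1)}$ vertices. It arises from the $\sigma$-subdivision of a planar graph with $O(q^6)$ vertices by shortening pendant paths. For $\Delta\le4$, Lemma~\ref{lem:embed} therefore makes it an induced subgraph of $\Z^2$.

Let $m=\lfloor\beta n\rfloor$. In all cases $n\ge(1+\gamma)N/\beta$, so $m\ge(1+\gamma)N-1$. We claim also that $m\le B/2$ and that every leg has at most $N$ vertices.
\begin{itemize}
\item Suppose $k=2$ or $S=B/2$. Then $n=kB/2$, so $m\le B/2$. A leg has at most $(3/4+o(1))N$ vertices. This case applies when $\beta=1/k$, and it gives $k\mid n$.
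\item Otherwise $m=(1+\gamma)N+O(1)\le B/2$. Since $(1+\gamma)/\beta<1/\beta_c$, the size of a leg is at most
\[
\frac{(1+\gamma)/\beta-3}{(k-2)(\Delta-1)}\,N+O(1)\le N.
\]
\end{itemize}
A sweep order of $\Gamma$ lets us cut the base into two connected halves. Together with the spiders they form a $\beta$-balanced plan, which we supply as part of the instance.

\medskip\noindent
\emph{The arm is always split.} Consider a plan whose districts all have at least $(1+\gamma)N-1$ vertices. Let $Z$ consist of $s_1,s_2$ and the centers, so $|Z|=k$. Every component of $G-Z$ has at most $N+1$ vertices. Thus every district meets $Z$, and so contains exactly one vertex of $Z$.

It follows that the districts of $s_1$ and $s_2$ cover $\Gamma$. Each has at most $N+O(\sigma)$ vertices outside $\Gamma$, and hence at least $\gamma N-O(\sigma)\ge N/q$ inside. So the plan splits $\Gamma$. By Lemma~\ref{lem:local}, with $\mub$-probability at least $1-2^{-q}$ some district $X$ meets $C$ in an optimal route and fewer than $M\sigma$ further vertices.

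\medskip\noindent
\emph{Sampling.} Given a plan, look in each district for a route. If the route found is legal, record its independent set. A sampler with error at most $1-n^{-a}$ yields a maximum independent set in this way with probability at least $n^{-a}-2^{-q}\ge n^{-a}/2$. Polynomially many repetitions decide whether $\alpha\ge\alpha_0$ with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.

\medskip\noindent
\emph{Seats.} Since $\sigma$ is even, $G$ is bipartite. Start from a proper red-blue coloring and make three changes.
\begin{itemize}
\item Color all spiders blue.
\item For each vertex of $Q$, choose one road on its upper branch and color its $3M\sigma-1$ interior vertices red.
\item At least $q+1$ roads are used by every route. Color $(3\alpha_0-1)M\sigma$ of their vertices blue, forming $O(q)$ subpaths.
\end{itemize}
Blue wins the $k-2$ districts that contain spiders. Each of the other two districts meets each of the $O(q^6)$ subdivided edges in at most two subpaths. So the vertices not covered by these changes contribute only $O(q^6)=o(\sigma)$ to its margin.

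On the event above, the red margin in $X$ is
\[
3M\sigma(\alpha-\alpha_0)+M\sigma+\xi+o(\sigma),\qquad 0\le\xi<M\sigma,
\]
where $\xi$ counts the vertices of $X$ on red roads that its route does not use. This margin is positive if $\alpha\ge\alpha_0$ and negative otherwise. The red margin in the remaining district is at least $3M\sigma(q-\alpha)-M\sigma-o(\sigma)$, which is positive because $\alpha<q$.

So with probability at least $1-2^{-q}$, red wins exactly two districts if $\alpha\ge\alpha_0$ and exactly one otherwise. Finally, $q\ge n^\delta$ for a fixed $\delta>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
Use the graph above with $\Delta=3$ and $\beta=1/k$. In (i), a sample fails to reveal an optimal route with probability at most $\mathrm{poly}(n)2^{-q}$, and the same reduction applies.

For (ii), take $\sigma\ge q^{7/\delta}$, so that $c\ge q^7$. The cycle rank of $G$ is $O(q^6)$, so $G$ has at most $n^{O(q^6)}$ $k$-forests. At least one of them is exactly balanced. Since $n/k\ge3N/2$, a plan with a district smaller than $(1+\gamma)N$ satisfies $\prod_i|P_i|\le\theta(n/k)^k$ for a constant $\theta<1$. Such plans have total probability at most $\theta^cn^{O(q^6)}\le2^{-q}$. Every other plan splits $\Gamma$, so Lemma~\ref{lem:local} applies.
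\end{proof}

\section{Sampling is hard without cut vertices or large faces}\label{sec:disc}

We first build a triangulated arm. Its roads are uninhabited, so the argument of Proposition~\ref{prop:arm} will confine one district to them within the core. All routes then have the same population, and illegal routes are no longer excluded. It is the number of spanning trees of the other district that selects an optimal route.

To \emph{fill} a face with boundary walk $w_1\dots w_h$, draw a new cycle $y_1\dots y_h$ inside it and join $y_i$ to $w_i$ and $w_{i+1}$, with indices modulo $h$. Then triangulate the inside of the new cycle in a zigzag. This adds $O(h)$ vertices and edges, and no edge between old vertices. New vertices have degree at most $6$, and each old corner gains two edges.

\subsection{Parallel lanes repel}

\begin{definition}[Lens]
Take a path $z_0\dots z_\ell$, with a path $x_1\dots x_\ell$ above it and a path $x'_1\dots x'_\ell$ below it. These two paths are the \emph{lanes}. Join $x_i$ and $x_i'$ to both $z_{i-1}$ and $z_i$. Above the upper lane add a vertex adjacent to $x_1$ and $x_\ell$, and fill the face that it bounds with the lane. The vertices added in this step form a connected \emph{cap}. Give the lower lane the mirror image of this cap. The result is a \emph{lens}.
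\end{definition}

A lens is a triangulated disc with bounded degrees, $O(\ell)$ edges, and an outer cycle of length $8$. For $j=0,1,2$, delete $j$ of its lanes and let $w_j$ be the product of the spanning tree counts of the remaining components. Put
\[
\theta=\log\frac{w_0}{w_1},\qquad \kappa=\log\frac{w_1^2}{w_0w_2}.
\]
Thus deleting one lane lowers the logarithm of the count by $\theta$, and deleting both lowers it by $2\theta+\kappa$.

\begin{lemma}\label{lem:lens}
We have $\ell\log2\le\theta\le O(\ell)$ and $\kappa\ge\ell\log(9/8)$.
\end{lemma}

\begin{proof}
Let $H$ be the lens, and let $H'$ be the half formed by the middle path, the lower lane and its cap. Then $w_0=T(H)$, $w_1=T(\mathrm{cap})T(H')$ and $w_2=T(\mathrm{cap})^2$.

Take spanning trees of $H'$ and of the upper cap. Join each $x_i$ to one of $z_{i-1},z_i$, and attach the cap by one fixed edge. This gives $w_0\ge2^\ell w_1$. The upper bound on $\theta$ follows from $w_0\le2^{|E(H)|}$.

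Next, $e^\kappa=T(H')^2/T(H)$. In each Laplacian below, remove the row and column of $z_0$. Let $J$ be the Laplacian of the middle path, so $\det J=1$. Take the Laplacian of $H'$ without the edges of the middle path. Let $\Lambda$ be its Schur complement onto $z_1,\dots,z_\ell$, and let $b$ be the determinant of the eliminated block. The matrix-tree theorem gives
\[
T(H')=b\det(J+\Lambda),\qquad T(H)=b^2\det(J+2\Lambda).
\]
The form $f^{\top}\Lambda f$ is the least energy of an extension of $f$ to the lower lane and its cap. The two edges from $x_i'$ to the middle path contribute at least $\frac12(f(z_i)-f(z_{i-1}))^2$ to this energy. Hence $\Lambda\succeq J/2$, and the eigenvalues $\lambda_i$ of $J^{-1}\Lambda$ are at least $1/2$. Therefore
\[
e^\kappa=\prod_{i=1}^\ell\frac{(1+\lambda_i)^2}{1+2\lambda_i}\ge(9/8)^\ell.\qedhere
\]
\end{proof}

\subsection{The triangulated arm}

In this subsection $K=q^2$, $\ell=q^4$, $M=q^8$ and $L=q^9$. We redefine $C$, $\Gamma$ and $N$.

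Start from the road map of Definition~\ref{def:map}. Replace each river between stations, together with its two stations, by a lens. Each lane takes the place of one station, and the two roads at that station attach to the two ends of the lane. This preserves planarity, since $x_1,x_\ell,x'_\ell,x'_1$ occur in this order around the lens. Replace every remaining station by a lens in the same way, leaving one lane unused.

Keep the edges $s_1s_2$ and $t_1t_2$. Add a vertex $s_3$ so that $s_1s_2s_3$ is a face, and make this the outer face. Fill all faces that are not triangles. The result is a triangulation with bounded degrees. It has $O(q^3)$ lenses, and $O(q^3)$ vertices and edges outside them.

Inside the face $U_0=\{t,t_1,t_2\}$ draw nested triangles $U_1,\dots,U_{LM}$, called \emph{layers}. Join consecutive layers by six edges to form an octahedron. The whole triangulation is the arm $\Gamma$. Its core $C$ is obtained by deleting the layers beyond $U_2$, and has $O(q^7)$ vertices and edges.

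In $C$, give population $0$ to the surviving vertices of the road map, to the lanes that replace stations, and to $U_1\cup U_2$. Give population $1$ to the rest of $C$. Outside $C$, give population $1$ to one vertex in each of $U_M,U_{2M},\dots,U_{LM}$, and $0$ to all others. The total population is $N=L+O(q^7)$. Define $\Omega_\nu$ as before, with population in place of size.

We now regard a route as a path from $s$ to $t$ that runs through lanes in place of stations. It is an induced path of $C$.

\begin{lemma}\label{lem:tricore}
\begin{enumerate}
\item[(i)] Deleting an induced path from $C$ leaves a connected graph.
\item[(ii)] Let $\pi$ be a route, let $i\in\{1,2\}$, and let $\emptyset\ne A\subsetneq U_2$. For a suitable $y\in U_1$, the uninhabited set $\{s_i,y\}\cup\pi\cup A$ and its complement in $C$ are both connected.
\item[(iii)] If $\pi^*$ is an optimal route and $\pi$ is a route that is not optimal, then $T(C-\pi)\le e^{-\Omega(q^4)}T(C-\pi^*)$.
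\end{enumerate}
\end{lemma}

\begin{proof}
(i) By duality, any two faces are linked by crossing edges that are not on the path. Each such edge has an end outside the path, since the path is induced. Any two vertices of a face are adjacent, so the claim follows.

(ii) Pick $y'\in A$. Each of $t$ and $y'$ has two neighbors in $U_1$, so they have a common neighbor $y\in U_1$. The path $s_i,\pi,y,y'$ is induced, so (i) applies. If $A$ has a second vertex, move it to this set as well. Its neighbors in $C$ lie in $U_1\cup U_2$, and the three vertices left there are connected. So the complement stays connected.

(iii) The graph $C-\pi$ arises by adding $O(q^3)$ edges to the components of the lenses minus $\pi$ and to some single vertices. The number of lanes on $\pi$ is a constant minus $|I(\pi)|$. Let $j(\pi)$ count the lenses with both lanes on $\pi$. Lemma~\ref{lem:glue} gives
\[
\log\frac{T(C-\pi)}{T(C-\pi^*)}=\theta\,(|I(\pi)|-\alpha)-\kappa\,j(\pi)+O(q^3\log q).
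\]
If $\pi$ is legal, the first two terms sum to at most $-\theta$. If it is illegal, then $j(\pi)\ge K$, because each arc was replaced by $K$ rivers. The two terms then sum to at most $q\theta-q^2\kappa$. By Lemma~\ref{lem:lens}, both bounds are at most $-\Omega(q^4)$.
\end{proof}

\begin{proposition}\label{prop:triarm}
Let $N/q\le\nu\le N-N/q$, and let $F$ be uniform in $\Omega_\nu$. With probability at least $1-2^{-q}$, the vertex set of one tree of $F$ contains a route, and all routes that it contains are optimal.
\end{proposition}

\begin{proof}
Let $X$ be the vertex set of the tree containing a fixed vertex of the last layer, and let $Y$ be the other vertex set. The set $X$ meets every layer. Since $N/q\ge q^8$, each of $X$ and $Y$ has more than $|C|$ inhabitants outside $C$. Layers are separating cliques. So the part of $X$ or $Y$ on either side of a layer, including that layer, is connected if it is nonempty.

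\medskip\noindent
\emph{Step 1: $X\cap C$ is almost always uninhabited.} Suppose it has population $e\ge1$. Repartition $C$ by Lemma~\ref{lem:tricore}(ii), giving the uninhabited set to $X$ and keeping the assignment of $s_1,s_2$ and $U_2$. Let $U_j$ contain the $(e+1)$st inhabitant of $Y$, counted from the last layer. Give all layers beyond $U_j$ to $X$. Both parts remain connected, and their populations are unchanged.

Build a forest $F'\in\Omega_\nu$ for this partition as follows. Delete from $F$ its edges in $C$ and its edges between $U_j$ and $U_{j+1}$. Every remaining component beyond $U_j$ meets $U_{j+1}$, so these components can be joined by edges of $U_{j+1}$. Then extend to spanning trees of the two parts. This changes $O(q^7)$ edges.

Before the change, both trees met each of $U_{j+2},\dots,U_{j+M}$. So $F'$ has $M-1$ consecutive layers that lie in one tree and contain at most one forest edge each.

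To bound the probability of this event, condition on the vertex partition and expose the edges within these layers, one layer at a time. Whatever has been exposed, the three vertices of the next layer are distinct and have degree at most $6$ in the resulting minor. So two given edges of that layer are both present with conditional probability at least $1/36$. Hence
\[
\Pr[X\cap C\text{ is inhabited}]\le|\Gamma|^{O(q^7)}\,LM\,(35/36)^{q^8-1}\le2^{-q-1}.
\]

\medskip\noindent
\emph{Step 2: the route is almost always optimal.} Condition on $X\cap C$ being uninhabited, and on the assignment of $s_1,s_2$ and of all layers from $U_2$ onward. The possible outcomes are the partitions of $C$ into two connected sets that agree with this assignment and have $X\cap C$ uninhabited. In each of them, $X\cap C$ contains a route. By Lemma~\ref{lem:glue}, their probabilities are proportional to the weights $T(X\cap C)\,T(Y\cap C)$, up to factors of $|\Gamma|^{O(1)}$.

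The uninhabited part of $C$ is a subdivision of a graph with $O(q)$ edges. It therefore has at most $|\Gamma|^{O(q)}$ connected vertex sets, each with at most $|\Gamma|^{O(q)}$ spanning trees. If $X$ contains $\pi$, then $T(Y\cap C)\le T(C-\pi)$. By Lemma~\ref{lem:tricore}(iii), the outcomes in which $X$ contains a route that is not optimal have total weight at most
\[
|\Gamma|^{O(q)}e^{-\Omega(q^4)}\,T(C-\pi^*).
\]
The outcome that Lemma~\ref{lem:tricore}(ii) gives for $\pi^*$ has weight at least $|\Gamma|^{-O(1)}T(C-\pi^*)$, again by Lemma~\ref{lem:glue}. Since $|\Gamma|=q^{O(1)}$, the conditional probability of failure is at most $2^{-q-1}$.
\end{proof}

\subsection{A ring of arms}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Arrange $2k-1$ copies of an arm in a ring, joining $s_2$ of each copy to $s_1$ of the next.

For (i), use the arm of Section~\ref{sec:hard} and join the copies by paths of $\sigma$ edges. Lemmas~\ref{lem:embed} and~\ref{lem:core}(iii) show that the graph is in the stated class.

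For (ii), use the triangulated arm and join the copies by single edges. The copies of $s_1$ and $s_2$ then form a cycle. Draw the arms outside this cycle and triangulate its inside in a zigzag. The result is a triangulated disc with degrees bounded by an absolute constant.

In both cases the total population is $W=(2k-1+o(1))N$. So $\lfloor\beta W\rfloor\ge(1+\gamma)N$ for a constant $\gamma>0$. Concatenate sweep orders of the arms around the ring, inserting the joining paths. Every interval of this order with population greater than $N$ is connected. Since populations lie in $\{0,1\}$, we can cut the order into $k$ intervals of population at least $\lfloor W/k\rfloor$. This supplies a $\beta$-balanced plan.

Now take any $\beta$-balanced plan. No district fits inside an arm, so a district that meets an arm contains its $s_1$ or its $s_2$. Define splitting as before, with population in place of size, and suppose that no arm is split. Then in each arm at most one district has population $N/q$ or more. There are only $2k-1$ arms, so some district has such a share in at most one arm. Its population is at most $(1+o(1))N$, a contradiction.

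So some arm is split. The proof of Lemma~\ref{lem:local} applies to each arm, with Proposition~\ref{prop:triarm} in place of Proposition~\ref{prop:arm} in case (ii). Hence a sample from $\mub$ reveals a maximum independent set with probability at least $1-(2k-1)2^{-q}$. We conclude as in the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\section{Fraction of balanced plans below the threshold}\label{sec:easy}

We show that for $\beta\le\beta_c$, every spanning tree is a bounded number of edge changes away from a forest of a $\beta$-balanced plan. Cutting edges of the tree need not suffice, so one district may have to be assembled from several branches. Planarity plays no role here.

\begin{lemma}\label{lem:near}
Let $G$ be connected with maximum degree at most $\Delta$, where $\Delta\ge3$. Let $m\ge1$ and $n\ge m/\beta_c$, and suppose that some plan has at least $m$ vertices in each district. Then for every spanning tree $A$ of $G$, there is such a plan in which at most $(k-1)\Delta$ edges of $A$ join different districts.
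\end{lemma}

\begin{proof}
Root $A$. Repeatedly choose a deepest vertex whose current subtree has at least $m$ vertices, and remove that subtree. If this can be done $k$ times, then the first $k-1$ subtrees and the rest of $A$ form the required plan.

Otherwise, extend the set of chosen vertices to a set $Z$ of exactly $k-1$ vertices. Every component of $A-Z$ has at most $m-1$ vertices. Call these components \emph{pieces}. Some district of the given plan avoids $Z$, so $G-Z$ has a component with at least $m$ vertices. By adding adjacent pieces of this component one at a time, we obtain a union $Y$ of pieces that is connected in $G$ and satisfies
\[
m\le|Y|\le2(m-1).
\]
This will be one district. We build the others around the vertices of $Z$.

Contract each piece of $A$ to a node. Insert an empty piece into every edge between two vertices of $Z$, and attach empty pieces as leaves until each vertex of $Z$ has degree $\Delta$. The resulting tree $A'$ has $(k-1)\Delta$ edges. Its number of pieces is therefore
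\[
(k-1)(\Delta-1)+1=\beta_c^{-1}+\Delta-3.
\]
Let the \emph{value} of a piece be $0$ if it lies in $Y$, and its size otherwise. Let its \emph{loss} be $m-1$ minus its value, which is nonnegative. Since $\beta_c^{-1}\ge k-1$, the total value is
\[
n-(k-1)-|Y|\ge(\beta_c^{-1}-2)(m-1).
\]
So the total loss is at most $(\Delta-1)(m-1)$.

Root $A'$ at a weighted centroid, that is, at a node whose removal leaves components with at most half of the total loss each. Give each $z\in Z$ those of its children that do not lie in $Y$. If $z$ is the root, it has $\Delta$ children, with total value at least
\[
\Delta(m-1)-(\Delta-1)(m-1)=m-1.
\]
Otherwise it has $\Delta-1$ children, which carry at most half of the total loss. Their total value is at least $\frac12(\Delta-1)(m-1)\ge m-1$. In both cases $z$ and its pieces form a connected set of at least $m$ vertices.

If the root is a piece outside $Y$, give it to one of its neighbors. We now have a plan with at least $m$ vertices in each district. Every edge of $A$ between different districts has an end in $Z$, so there are at most $(k-1)\Delta$ such edges.
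\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $m=\lfloor\beta n\rfloor$. We may assume $m\ge1$, and we have $n\ge m/\beta_c$. For each spanning tree $A$, take the plan from Lemma~\ref{lem:near}, and extend the edges of $A$ inside each district to a spanning tree of that district. The resulting $k$-forest differs from $A$ in $O(k\Delta)$ edges. So at least $n^{-O(k\Delta)}T(G)$ $k$-forests are $\beta$-balanced.

As observed in \cite{CLLV22}, there are at most $n^{k-1}T(G)$ $k$-forests in all, since each arises by deleting $k-1$ edges from a spanning tree. This proves the bound on the probability.

To sample, run the up-down walk $n^{O(k\Delta)}\log(2/\epsilon)$ times, with errors summing to at most $\epsilon/2$, and return the first $\beta$-balanced plan. With exact samples, no such plan would appear with probability at most $\epsilon/2$. So the total error is at most $\epsilon$.
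\end{proof}

We remark that for $k=2$ and $\beta\le1/3$ the argument extends to populations in $\{0,1\}$. Let $m=\lfloor\beta W\rfloor$, and let $Z$ consist of a population centroid of $A$. If some piece has population at least $m$, cut it off. Otherwise cut off $Y$, which has population at most $2m$. In either case the remainder is connected and has population at least $m$. So for two districts, the value $1/3$ is also the exact threshold in both parts of Theorem~\ref{thm:disc}.

\end{document}
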